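# Snowball Enrollment: Unbiased Root-$n$ Estimation of Share-Induced Engagement under Heterogeneous Flywheel Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

A sharing cascade passes through users in both arms of an A/B test, so it shows what would happen under neither launch decision. The flow-balance estimator of Cheng, Li, Wang and Si corrects for this, and is proved consistent when all downstream sharing rates are equal. We ask whether that assumption can be removed by letting the cascades decide who enters the experiment, given that an enrolled user can never be switched. We tag a few cascades at random, enroll the users they reach, and deliberately refuse a small random fraction of these enrollments. The refusals stand in for cascades lost in collisions between the arms. Under their Hawkes model, with arbitrary heterogeneity and an unknown network, this gives an exactly unbiased estimator of the global treatment effect. Its mean squared error has order $1/n$ for every subcritical flywheel and every positive enrollment budget. For small budgets it is minimax among all adaptive designs up to an explicit factor, which tends to one near criticality. We also obtain confidence intervals under A/B alternatives and an unbiased estimator for the reactivation rate. Both ingredients are needed. A treated group chosen in advance gives a polynomially slower rate when its share of users is below the reproduction number, and following cascades without refusals gives the rate $n^{-2/3}$.

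## 1 Introduction

A feature that encourages sharing acts over many rounds, because those who receive a share may share again. Cheng et al. [1] call this the flywheel effect and model it by a multivariate Hawkes process. They estimate the global treatment effect (GTE) from a Bernoulli experiment by multiplying first-round shares by $1/(1-\widehat q)$, where $\widehat q$ is an average resharing rate. Their consistency theorem requires one resharing rate per arm for all users and contents. Their test is justified under A/A experiments, and their reactivation estimator is heuristic.

Three features of that setting suggest a different experiment. The intervention acts on the sender at the moment of a view. Attribution logs tell the platform where an arriving view came from. Many users sit in a holdout group. The platform could therefore wait until a share arrives and then enroll the recipient in the sender's arm.

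The obstacle is that enrollment is permanent, since a user should not see the interface change back and forth. A treated cascade is lost when it meets a user already claimed by a control cascade. The chance of this depends on the unknown sharing rates, so the usual inverse-probability weight is unavailable. *Can the flywheel be used to assign the treatment, and still give an unbiased estimate of its own effect?*

We show that it can. Our contributions are as follows.

**1. A design with observable weights.** Each enrollment is refused with a small known probability. A refusal records a collision that would otherwise have happened, and reweighting by these records removes the bias exactly. No share is blocked, and the network need not be known.

**2. Optimal error without homogeneity.** The estimator has variance of order $1/n$ throughout the subcritical regime. Suppose a small fraction $\pi$ of users may be enrolled, each view has at most $\rho<1$ expected children, and each user has at most $B$ expected discovery views. The worst-case variance is then asymptotically at most
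$$
\frac{4\rho B^2}{(1-\rho)^4\,\pi n}.
$$
No adaptive design and estimator can improve this by a factor larger than $\min\{\rho^{-2},1+B\}$.

**3. Inference and reactivation.** We prove a central limit theorem under arbitrary treatment effects, give a conservative standard error, and construct an exactly unbiased root-$n$ estimator for the reactivation rate.

**4. Necessity of both ingredients.** Lower bounds valid for all estimators show that neither preplanned assignment nor cascade-following without refusals attains the rate $1/n$ in general.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 presents the design and estimator, Section 5 treats inference, and Section 6 treats reactivation. Section 7 compares the design with two benchmarks. All proofs are in Appendix A.

## 2 Literature Review

**Sharing Experiments.** Our model and estimands are those of [1]. Earlier, Jeunen [2] proposed a geometric correction for sharing chains with one continuation probability per arm, following the treatment of Markovian interference by Farias et al. [3]. The closest design is the cascade-based randomization of Fatemi, Pouget-Abadie and Zheleva [4]. It randomizes known seeds and propagates their arms over a known graph before the diffusion is observed, which reduces bias empirically. The idea of inheriting a seed's arm is theirs. We follow realized cascades on an unknown graph and correct the remaining collisions exactly.

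**Network Interference.** Cluster randomization [5] uses the graph to keep neighbors in the same arm. The conflict graph design of Kandiros et al. [6] samples a sparse set of desired exposures and resolves conflicts among them; see [7] for the associated minimax theory. There, interference extends one hop and the possible conflicts are known, so exposure probabilities can be computed. Here cascades have unbounded depth and conflict probabilities are unknown. Staggered rollouts [8] also forbid withdrawing treatment, but select users independently of outcomes and rely on low-degree outcome models.

**Adaptive Sampling and Weighting.** Following links from an initial sample is classical in survey sampling [9]. Our weights are sequential likelihood ratios of the kind used in off-policy evaluation [10]. Recording an exposure that would have occurred resembles the ghost ads of Johnson, Lewis and Nubbemeyer [11]. To our knowledge, the use of such records to correct collisions between arms is new. The reactivation estimator adapts the alternating weights of Good and Toulmin [12]. Our benchmark for preplanned designs adapts the chain construction of Hu and Wager [13].

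## 3 A Framework of Rolling Experiments

### 3.1 Hawkes Model of Sharing

We use the cluster form [14] of the model in [1]. There are $n$ users and finitely many contents. User $i$ discovers content $k$ according to a Poisson process on $[0,1]$, with an arbitrary intensity of total mass $b_{ik}$.

Every view has an origin $v\in\{d,s\}$ (discovery or share) and is served in a version $a\in\{T,C,O\}$ (treatment, control or holdout). Such a view of content $k$ by user $i$ produces a $\mathrm{Poisson}(d^{v,a}_{ijk})$ number of share-induced views of $k$ at each user $j\ne i$. These occur after independent delays with density $\omega_{ijk}$. Different views reproduce independently. A *cascade* is a discovery view together with all its descendants. The log records the user, content, time and parent of each view, until all cascades end.

**Assumption 1.** There are constants $B>0$ and $\rho\in(0,1)$ such that, for all indices:

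1. $\sum_k b_{ik}\le B$, and $\sum_{i,k}b_{ik}d^{d,a}_{ijk}\le B$ for $a\in\{T,C\}$;
2. $\sum_j d^{v,a}_{ijk}\le\rho$ for $a\in\{T,C,O\}$, and $\sum_i\max_k d^{s,a}_{ijk}\le\rho$ for $a\in\{T,C\}$.

These conditions follow from Assumption 1(1)–(2) of [1] under both global regimes, together with subcriticality of the holdout. We impose no homogeneity. Let $\mathcal M$ be the class of models satisfying Assumption 1, and put $\tau=1/(1-\rho)$. Throughout, $K$ is a large constant and $\kappa$ a small one, both depending only on $(B,\rho)$.

### 3.2 Rolling Enrollment and the Global Treatment Effect

In a *rolling design*, all users start in the holdout. A user may be enrolled in $T$ or $C$ once, and stays there. Decisions may use the log so far, including a view that is just arriving; that view is then served in the new version. As in [1], sharing takes place at the time of the view, so only the version served at that time matters. A design has *budget* $\pi$ if it never enrolls more than $\pi n$ users.

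If everyone receives version $a\in\{T,C\}$, the cascades form a Poisson process with some intensity measure $\nu_a$. Let $\nu=\nu_T+\nu_C$, with each cascade labeled by its version. For a cascade $x$, write $|x|$ for its number of views and $A_x$ for its set of users. Put $\sigma_x=1$ for version $T$ and $\sigma_x=-1$ for version $C$.

The impact of sharing is $\mathrm{IS}^a=n^{-1}\int(|x|-1)\,d\nu_a$. The two measures have equal mass. Hence, for any fixed centering constant $c\in[0,\tau]$,
$$
\mathrm{GTE}=\mathrm{IS}^T-\mathrm{IS}^C=\frac1n\int\sigma_xf_x\,\nu(dx),\qquad f_x:=|x|-c. \tag{1}
$$

**Proposition 1 (Cascade moments).** *Under Assumption 1 there are $\theta,\Lambda>0$, depending only on $(B,\rho)$, such that*
$$
\max_j\int \mathbf 1\{j\in A_x\}\,e^{4\theta|x|}\,\nu(dx)\le\Lambda . \tag{2}
$$
*Moreover, $\int|x|\,d\nu\le 2nB\tau$ and $\int(|x|-\tau)^2d\nu\le 2nB\rho\tau^3$.*

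Summing (2) over $j$ gives $\int e^{4\theta|x|}d\nu\le\Lambda n$.

## 4 Design and Estimator

### 4.1 Snowball Experiment

Fix a tagging rate $\epsilon\in(0,1/2]$ and a refusal rate $h\in(0,1)$. Each discovery view is independently tagged $T$ with probability $\epsilon$, tagged $C$ with probability $\epsilon$, and otherwise left untagged.

A tagged cascade starts out *live*. When a view of a live cascade with tag $a$, including its root, arrives at user $j$, the platform acts as follows.

- If $j$ is enrolled in $a$, the cascade stays live.
- If $j$ is enrolled in the other arm, the cascade is *dropped*.
- If $j$ is in the holdout, the view is a *request*. With probability $1-h$, user $j$ is enrolled in $a$. With probability $h$ the request is *refused*: $j$ stays in the holdout, the cascade is dropped, and a refusal with tag $a$ is recorded at $j$.

Dropped and untagged cascades keep spreading, but make no requests. A tagged cascade is *completed* if it is never dropped. By Proposition 1, the expected enrolled fraction is at most $2B\tau\epsilon$.

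### 4.2 Estimation

For a set $R$ of cascades with a common tag, let $A_R=\bigcup_{x\in R}A_x$ and $|R|=\sum_{x\in R}|x|$. Let $I_R$ be the number of users these cascades enrolled. Let $J_R$ be the number of refusals *with the opposite tag* recorded at users of $A_R$. Define
$$
w_R=\mathbf 1\{\text{every cascade in }R\text{ is completed}\}\,(1-h)^{-I_R}\,h^{-J_R}, \tag{3}
$$
and write $w_x=w_{\{x\}}$. The estimator is
$$
\widehat{\mathrm{GTE}}=\frac1{\epsilon n}\sum_{x\text{ completed}}\sigma_x\,w_x\,f_x . \tag{4}
$$

To see why this works, suppose a treated cascade is about to reach $j$, but a control cascade requests $j$ first. With probability $1-h$ the treated cascade is lost. With probability $h$ the control request is refused, the treated cascade can proceed, and its weight is multiplied by $1/h$. The platform never needs to know how likely the control cascade was to arrive.

To state this precisely, give each tagged root its *potential cascade*: the tree it would produce if everyone received the version of its tag. The potential cascades form a Poisson process $\eta$ with intensity $\epsilon\nu$. A cascade follows its potential cascade for as long as it is live. Let $D_R$ count the members of $\eta$ that have the tag opposite to $R$ and share a user with $R$.

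**Proposition 2 (Balance of the weights).** *Let $R,R'\subseteq\eta$ each have a common tag. Then:*

1. *$\mathbb E[w_R\mid\eta]=1$ and $w_R\le(1-h)^{-|R|}h^{-D_R}$.*
2. *$\mathbb E[w_Rw_{R'}\mid\eta]=1$ if $A_R\cap A_{R'}=\emptyset$.*
3. *$\mathbb E[w_Rw_{R'}\mid\eta]\ge1$ if $R$ and $R'$ have the same tag.*

The proof uses only the platform's own coin flips, and applies to any finite collection of potential cascades.

### 4.3 Unbiasedness and Minimax Risk

**Theorem 1 (Exact unbiasedness and variance).** *Under Assumption 1, $\mathbb E\,\widehat{\mathrm{GTE}}=\mathrm{GTE}$ for all $n$, $\epsilon$ and $h$. If $h+\epsilon/h\le\kappa$, then*
$$
0\le\epsilon n\operatorname{Var}(\widehat{\mathrm{GTE}})-\frac1n\int f_x^2\,\nu(dx)\le K\Bigl(h+\frac\epsilon h\Bigr).
$$

The integral term corresponds to an ideal experiment in which versions can change from view to view, so that every tagged cascade is completed with weight one. With $h=\sqrt\epsilon$, permanent enrollment adds only $O(\sqrt\epsilon)$ to it.

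Let $\mathcal R_n(\pi)$ be the minimax mean squared error (MSE) for the GTE over $\mathcal M$. The infimum is taken over all rolling designs with budget $\pi$ and all estimators. Put $V^*=4\rho B^2/(1-\rho)^4$.

**Theorem 2 (Minimax risk).** *For every $\rho\in(0,1)$ and fixed $\pi\in(0,1]$, $\mathcal R_n(\pi)$ has exact order $1/n$. Moreover,*
$$
\max\Bigl\{\rho^2,\frac1{1+B}\Bigr\}V^*\le\liminf_{\pi\to0}\liminf_{n\to\infty}\pi n\mathcal R_n(\pi)\le\limsup_{\pi\to0}\limsup_{n\to\infty}\pi n\mathcal R_n(\pi)\le V^*.
$$
*The upper bounds are attained by the snowball design, stopped if it exhausts the budget.*

The two constants agree in the limit $\rho\to1$, and also in the limit $B\to0$. The lower bound uses only homogeneous models. Thus, up to the displayed factor, arbitrary heterogeneity does not increase the worst-case risk.

## 5 Inference Procedure

Put $X_x=w_xf_x$. With sums over completed cascades and over ordered pairs of them, define
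$$
Q=\sum_{x\ne y}|A_x\cap A_y|\,|X_xX_y|,\qquad \widehat V=\sum_xX_x^2+3Q,\qquad \widehat{\mathrm{se}}=\frac{\sqrt{\widehat V}}{\epsilon n}. \tag{5}
$$
Let $\mathrm{se}^2=\operatorname{Var}(\widehat{\mathrm{GTE}})$. We use the non-degeneracy condition of [1]: for at least one $a\in\{T,C\}$,
$$
n^{-1}\sum_{i,j,k}b_{ik}d^{d,a}_{ijk}\ge\underline c>0. \tag{6}
$$

**Theorem 3 (Asymptotic normality under A/B tests).** *Suppose Assumption 1 and (6) hold for all $n$. Fix $h\le\kappa$, and let $\epsilon=\epsilon_n\le\kappa h^6$ with $\epsilon n\to\infty$. Then*
$$
\frac{\widehat{\mathrm{GTE}}-\mathrm{GTE}}{\mathrm{se}}\xrightarrow{d}\mathcal N(0,1),\qquad \frac{\widehat{\mathrm{se}}^{\,2}}{\mathrm{se}^2}=1+r_n+o_p(1),
$$
*where $r_n$ is deterministic and $0\le r_n\le K\epsilon/\underline c$.*

Wald intervals therefore have at least nominal asymptotic coverage, and exactly nominal coverage if $\epsilon\to0$. The tagging rate may also stay fixed.

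**Algorithm 1 (Snowball estimation and inference).**

1. Tag discovery views and process requests as in Section 4.1.
2. For each completed cascade, read $|x|$, $A_x$, $I_x$ and $J_x$ from the log.
3. Compute the weights (3), the estimate (4) and the standard error (5).
4. For coverage level $1-\gamma$, report $\widehat{\mathrm{GTE}}\pm z_{1-\gamma/2}\,\widehat{\mathrm{se}}$, where $z_{1-\gamma/2}$ is the standard normal quantile.

## 6 Extension to Reactivation Rate

The reactivation rate is the expected fraction of users with at least one share-induced view. Write $\mathrm{GTE}^{\mathrm{ra}}$ for its difference between global treatment and global control. This metric is not additive over cascades, but the joint weights $w_R$ allow inclusion–exclusion.

Let $P_j^a$ be the set of cascades with tag $a$ that have a share-induced view at $j$. With $w_\emptyset=1$, define
$$
\Gamma_j^a=\sum_{R\subseteq P_j^a}(-1/\epsilon)^{\#R}\,w_R,\qquad \widehat{\mathrm{GTE}}^{\mathrm{ra}}=\frac1n\sum_{j=1}^n(\Gamma_j^C-\Gamma_j^T).
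$$
Only completed cascades contribute, so the estimator is computable from the log.

**Theorem 4 (Unbiased reactivation effect).** *Under Assumption 1, $\mathbb E\,\widehat{\mathrm{GTE}}^{\mathrm{ra}}=\mathrm{GTE}^{\mathrm{ra}}$. If $h\le\kappa$ and $\epsilon\le\kappa h^6$, its variance is at most $K_\epsilon/n$, where $K_\epsilon$ depends only on $(B,\rho,\epsilon)$.*

No small-probability approximation is involved. However, our bound on $K_\epsilon$ is exponential in a power of $1/\epsilon$, so this result is mainly of theoretical interest.

## 7 Comparison with Benchmark Designs

We compare with two simpler designs.

- **Preplanned designs.** Treatment is confined to a set $\mathcal E$ drawn before the experiment, with $|\mathcal E|\le(\pi_T+o(1))n$ with probability tending to one. Examples include the Bernoulli design of [1], cluster randomization and staggered rollouts with treated fraction $\pi_T$. The graph may be known.
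- **Snowball without refusals.** This is the design of Section 4.1 with $h=0$.

**Theorem 5 (Both ingredients are necessary).**

1. *If $0<\pi_T<\rho$, every estimator under every preplanned design has worst-case MSE over $\mathcal M$ at least $n^{-\alpha-o(1)}$, where $\alpha=2\log\rho/\log(\rho\pi_T)<1$.*
2. *Without refusals, for all large $n$ and every $\epsilon\le\kappa$, every estimator has worst-case MSE over $\mathcal M$ at least $n^{-2/3}/K$. This order is attained with $\epsilon=n^{-1/3}$.*

For example, take $\rho=1/2$ and treat 5% of users. The worst-case MSE of a preplanned design decays no faster than $n^{-0.38}$. Following cascades gives $n^{-2/3}$, and adding refusals gives $n^{-1}$.

These results have limits. The design needs the cascade identifier of each view in real time, which is more than the per-user summaries of [1]. The model excludes carryover from a user's time in the holdout. The lower bounds in Theorems 2 and 5(2) use a holdout version that differs from control. We have not closed the constant gap in Theorem 2 or optimized $\kappa$, and we report no simulations or field data.

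## A Proofs

We use three standard facts.

- **Mecke formula** [15]. For a Poisson process $\eta$ with finite intensity $\lambda$ and a nonnegative function $q$, the expected sum of $q(x_1,\dots,x_k,\eta\setminus\{x_1,\dots,x_k\})$ over tuples of distinct points equals $\int\mathbb E\,q(x_1,\dots,x_k,\eta)\,d\lambda^k$.
- **van Trees inequality** [16]. Consider a regular family with Fisher information $\mathcal I(t)$ and a smooth prior density $p$ that vanishes at the ends of its interval and has finite information $\mathcal I_p$. The Bayes MSE for a smooth target $\psi(t)$ is at least $(\int\psi'p)^2/(\int\mathcal Ip+\mathcal I_p)$.
- **Two-point bound.** If two laws are within total variation $1/2$ and their targets differ by $\Delta$, every estimator has MSE at least $\Delta^2/16$ under one of them.

### Proof of Proposition 1

Fix $z\in(1,1/\rho)$ and put $4\theta=\log z-\rho(z-1)>0$. Under a global regime, let $Y$ be the size of the tree rooted at a given view. Since $e^{4\theta}e^{\rho(z-1)}=z$, induction on the depth gives $\mathbb Ee^{4\theta Y}\le z$.

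Let $\lambda_{j\ell}$ be the expected number of views of depth $\ell$ at user $j$. Assumption 1 gives $\lambda_{j0},\lambda_{j1}\le B$ and $\lambda_{j,\ell+1}\le\rho\max_i\lambda_{i\ell}$ for $\ell\ge1$. By the Mecke formula, a cascade with a distinguished view at depth $\ell$ consists of $\ell+1$ independent ordinary trees, rooted at that view and its ancestors. Hence
$$
\int\mathbf 1\{j\in A_x\}e^{4\theta|x|}\,d\nu_a\le\sum_{\ell\ge0}\lambda_{j\ell}z^{\ell+1}\le Bz+\frac{Bz^2}{1-\rho z},
$$
which proves (2).

Next let $m=\mathbb EY\in[1,\tau]$. Let $S<\infty$ be the maximum of $\mathbb EY^2/\mathbb EY$ over the finitely many types of view. The variable $Y-1$ is compound Poisson, so $\operatorname{Var}Y\le(m-1)S$. Therefore
$$
\mathbb EY^2/m\le(1-1/m)S+m\le\rho S+\tau,
$$
and so $S\le\tau^2$. It follows that
$$
\mathbb E(Y-\tau)^2\le(m-1)\tau^2+(\tau-m)^2\le\rho\tau^3.
$$
The last step holds because the middle expression is convex in $m$, with endpoint values $\rho^2\tau^2$ and $\rho\tau^3$. Each $\nu_a$ has mass at most $nB$, which gives the remaining claims. ∎

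### Proof of Proposition 2

We first justify the coupling with $\eta$. While a cascade is live, all its views are served in the version of its tag, so their children may be read from its potential cascade. From the view at which it is dropped onward, we generate children afresh in the version served. This construction has the correct law. Enrollment is then a function of $\eta$ and of one independent coin for each view in $\eta$.

Condition on $\eta$ and list its views in time order; there are almost surely no ties. Whether step $t$ is a request is determined by the earlier coins. Define
$$
L_t^R=\begin{cases}\mathbf 1\{\text{accepted}\}/(1-h),&\text{if step }t\text{ is a request by a cascade in }R,\\ \mathbf 1\{\text{refused}\}/h,&\text{if it is an opposite-tag request at a user of }A_R,\\ 1,&\text{otherwise.}\end{cases}
$$
Each factor has conditional mean one given the earlier coins.

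We claim that $w_R=\prod_tL_t^R$. Suppose all of $R$ is completed. Then none of its requests was refused. Every user of $A_R$ ends in the arm of $R$, so every opposite-tag request at such a user was refused. The product thus equals (3).

Conversely, suppose the product is nonzero. Then no user of $A_R$ ever joins the opposite arm, and no request of $R$ is refused. So all of $R$ is completed, and the claim follows. Hence $\mathbb E[w_R\mid\eta]=1$. Also $I_R\le|R|$, and $J_R\le D_R$ because a cascade is refused at most once. This proves part 1.

If $A_R\cap A_{R'}=\emptyset$, then at each step at least one of $L_t^R,L_t^{R'}$ falls in the third case. Their product has conditional mean one, which proves part 2.

If the tags agree, the two factors coincide whenever neither falls in the third case. Their product then has conditional mean at least one, which proves part 3. ∎

### Proof of Theorem 1

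Put $F=\sum_{x\in\eta}\sigma_xw_xf_x$, so that $\widehat{\mathrm{GTE}}=F/(\epsilon n)$. Proposition 2 gives $\mathbb E[F\mid\eta]=\sum_{x\in\eta}\sigma_xf_x$. By (1), this has mean $\epsilon n\,\mathrm{GTE}$. Its variance is $\epsilon\int f_x^2\,d\nu$. It remains to bound $\mathbb E\operatorname{Var}(F\mid\eta)$.

Let $\bar D_x$ count the other members of $\eta$, of either tag, that share a user with $x$. Weights of disjoint cascades are conditionally uncorrelated. For $h\le1/2$, Proposition 2 also gives $\mathbb E[w_x^2\mid\eta]\le e^{2h|x|}h^{-\bar D_x}$. Bounding each remaining covariance by the average of the two variances yields
$$
\operatorname{Var}(F\mid\eta)\le\sum_{x\in\eta}f_x^2\,(1+\bar D_x)\bigl(e^{2h|x|}h^{-\bar D_x}-1\bigr).
$$

In the Mecke formula, $\bar D_x$ is Poisson with mean $\lambda\le\epsilon\Lambda|x|$, by (2). Thus
$$
\mathbb E\bigl[(1+\bar D_x)h^{-\bar D_x}\bigr]=(1+\lambda/h)\,e^{\lambda(1/h-1)}\le e^{2\lambda/h}.
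$$
Put $u=2h+2\Lambda\epsilon/h$, and take $\kappa$ small enough that $u\le\theta$. Then
$$
\mathbb E\operatorname{Var}(F\mid\eta)\le\epsilon\int f_x^2\,(e^{u|x|}-1)\,d\nu\le\epsilon u\int f_x^2\,|x|\,e^{\theta|x|}\,d\nu\le Ku\,\epsilon n .\qquad∎
$$

### Proof of Theorem 2

*Upper bound.* For small $\pi$, take $\epsilon=(1-\sqrt\pi)\pi/(2B\tau)$, $h=\sqrt\epsilon$ and $c=\tau$. The number enrolled is at most $\sum_{x\in\eta}|x|$. This compound Poisson sum has mean at most $(1-\sqrt\pi)\pi n$. By (2) and a Chernoff bound, it exceeds $\pi n$ with probability exponentially small in $n$, uniformly over $\mathcal M$.

If the budget would be exceeded, stop and report zero. Since $|\mathrm{GTE}|\le B\tau$, Theorem 1 and Proposition 1 give
$$
\limsup_n\pi n\mathcal R_n(\pi)\le\frac\pi\epsilon\bigl(2B\rho\tau^3+K\sqrt\epsilon\bigr).
$$
The right side tends to $V^*$ as $\pi\to0$. A larger budget can be left partly unused, so $\mathcal R_n(\pi)=O(1/n)$ for every $\pi$.

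*Lower bound.* Take one content, discovered by every user at constant rate $B$. Holdout users never share. For $a\in\{T,C\}$ and $i\ne j$, set $d^{v,a}_{ij}=q^{v,a}/(n-1)$ with $q^{v,a}\le\rho$. These models lie in $\mathcal M$, and $\mathrm{IS}^a=Bq^{d,a}/(1-q^{s,a})$.

Let $N^{v,a}$ count the views of origin $v$ served in version $a$, and let $Y^{v,a}$ count their children. The design's decision probabilities do not involve the parameters. The likelihood is therefore proportional to
$$
\prod_{v,a}(q^{v,a})^{Y^{v,a}}e^{-q^{v,a}N^{v,a}}.
$$
All counts have exponential moments, by domination with a subcritical branching process, so the family is regular. The variables $Y^{v,a}-q^{v,a}N^{v,a}$ are terminal values of orthogonal compensated counting processes. Hence the Fisher information is diagonal, with entries $\mathbb EN^{v,a}/q^{v,a}$.

Let $N=\sum_{v,a}N^{v,a}$ and $N^s=N^{s,T}+N^{s,C}$. A view counted in $N$ is of one of three kinds.

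- Its user is enrolled as it arrives. There are at most $\pi n$ such views.
- It is a discovery by a user already enrolled. There are at most $B\pi n$ in expectation.
- It is a share arriving at a user already enrolled. Receivers are uniform, so there are at most $\frac{\pi n}{n-1}\rho\,\mathbb EN\le2\pi\,\mathbb EN$ in expectation.

For $\pi<1/2$ we conclude that
$$
\mathbb EN\le\frac{(1+B)\pi n}{1-2\pi},\qquad \mathbb EN^s\le\pi n+2\pi\,\mathbb EN. \tag{7}
$$

Fix $r\in(0,\rho)$ and $0<\delta<\min\{r,\rho-r\}$. For $|t|\le\delta$, consider two families, both with $q^{s,T}=r+t$ and $q^{s,C}=r-t$.

- In the first, $q^{d,a}=r$. Then $\mathrm{GTE}'(0)=2Br/(1-r)^2$ and $\mathcal I(t)\le\mathbb EN^s/(r-\delta)$.
- In the second, $q^{d,a}=q^{s,a}$. Then $\mathrm{GTE}'(0)=2B/(1-r)^2$ and $\mathcal I(t)\le\mathbb EN/(r-\delta)$.

Apply the van Trees inequality with (7). Let $n\to\infty$, $\pi\to0$, $\delta\to0$ and $r\to\rho$, in that order. The first family gives $\rho^2V^*$ and the second gives $V^*/(1+B)$. For arbitrary fixed $\pi$, the bound $\mathbb EN\le nB\tau$ in place of (7) gives a lower bound of order $1/n$. ∎

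### A lemma on groups of overlapping cascades

Join two members of $\eta$ if they share a user, and call the connected components *groups*. The design acts separately on each group. In the lemma below, cascades carry their coins as marks.

For a user set $A$, let $\mathcal C_A$ be the union of the groups that touch $A$. Let $U_A$ consist of $A$ and all users of $\mathcal C_A$. For a finite set $\mathcal K$ of cascades and a constant $g\ge2$, put $H(\mathcal K)=g^{\#\mathcal K}e^{\theta|\mathcal K|}$.

**Lemma 1.** *Suppose $\epsilon\Lambda g^3\le\theta$. Then $\mathbb EH(\mathcal C_A)^3\le e^{\theta|A|}$. Moreover, if $\Phi=\sum_{\text{groups }\mathcal K}\phi(\mathcal K)$ with $|\phi|\le H$, then*
$$
\operatorname{Var}\Phi\le Kg^3\epsilon n,\qquad \Bigl|\mathbb Ee^{it(\Phi-\mathbb E\Phi)}-e^{-t^2\operatorname{Var}\Phi/2}\Bigr|\le Kg^3\epsilon n\,|t|^3 .
$$

*Proof.* We first control the size of a group by exploration. We then derive a differential equation for the characteristic function, in the manner of Tikhomirov [17].

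Start a queue with the users of $A$. At each step, remove one user, reveal the unrevealed cascades containing that user, and add their previously unseen users to the queue. By (2), the newly revealed cascades satisfy
$$
\mathbb E\Bigl[\prod g^3e^{4\theta|x|}\Bigm|\text{past}\Bigr]\le e^{\epsilon\Lambda g^3}\le e^\theta .
$$
So $H(\text{revealed})^3e^{\theta\cdot(\text{queue length})}$ is a supermartingale. The exploration ends within $n$ steps, which proves the first claim.

Write $\eta^A$ for $\eta$ with all cascades touching $A$ deleted. The exploration also shows that, given $\mathcal C_A$, the rest of $\eta$ is distributed as $(\eta')^{U_A}$, where $\eta'$ is an independent copy of $\eta$.

Let $\mathsf m$ be the intensity measure of the groups. By the Mecke formula and the first claim,
$$
\int H^3\,d\mathsf m\le\epsilon\int H(\{x\})^3\,\mathbb EH(\mathcal C_{A_x})^3\,\nu(dx)\le\Lambda g^3\epsilon n=:\bar n .
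$$
There are at most $n$ groups, so $\mathbb E\Phi^2<\infty$.

The function $H$ is multiplicative and is at least 2 on nonempty sets. Hence $|\Phi(\mathcal K)|\le H(\mathcal K)$ for every configuration $\mathcal K$. It follows that $\Delta_A:=\Phi(\eta)-\Phi(\eta^A)$, which depends only on $\mathcal C_A$, satisfies $|\Delta_A|\le2H(\mathcal C_A)$.

Let $\psi(t)=\mathbb Ee^{it\Phi}$. Cascades that touch $A_{\mathcal K}$ are independent of those that do not. The Mecke formula therefore gives
$$
\begin{aligned}
\psi'(t)&=i\int\phi(\mathcal K)\,\mathbb E\bigl[e^{it\Phi}e^{it(\phi(\mathcal K)-\Delta_{A_{\mathcal K}})}\bigr]\,\mathsf m(d\mathcal K)\\
&=i\psi(t)\,\mathbb E\Phi-t\int\phi(\mathcal K)\,\mathbb E\bigl[e^{it\Phi}(\phi(\mathcal K)-\Delta_{A_{\mathcal K}})\bigr]\,\mathsf m(d\mathcal K)+O(\bar nt^2).
\end{aligned}
$$
For the remainder we used $\mathbb E\Delta_{A_{\mathcal K}}^2\le4H(\mathcal K)$.

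Jointly with $\mathcal C_A$, the variable $\Phi$ is distributed as $\Phi(\eta')+\Phi(\mathcal C_A)-\Delta_{U_A}(\eta')$. Since $e^{\theta|U_A|}\le e^{\theta|A|}H(\mathcal C_A)$,
$$
\bigl|\mathbb E[\Delta_Ae^{it\Phi}]-\psi(t)\,\mathbb E\Delta_A\bigr|\le|t|\,\mathbb E\bigl[2H(\mathcal C_A)\{H(\mathcal C_A)+2e^{\theta|U_A|}\}\bigr]\le6|t|\,e^{2\theta|A|}.
$$
For $A=A_{\mathcal K}$, the right side is at most $6|t|H(\mathcal K)^2$. Thus $\chi(t)=e^{-it\mathbb E\Phi}\psi(t)$ satisfies
$$
\chi'(t)=-vt\chi(t)+O(\bar nt^2),\qquad v=\int\phi(\mathcal K)\bigl(\phi(\mathcal K)-\mathbb E\Delta_{A_{\mathcal K}}\bigr)\,\mathsf m(d\mathcal K)=O(\bar n).
$$
Differentiating at zero gives $v=\operatorname{Var}\Phi\ge0$. Integrating the equation gives $|\chi(t)-e^{-vt^2/2}|=O(\bar n|t|^3)$. ∎

### Proof of Theorem 3

Take $g=h^{-2}$. Choose $\kappa$ so that Lemma 1 applies and $8h\le\theta$. Both $F$ and $\widehat V$ are sums over groups. By Proposition 2, the contribution of a group $\mathcal K$ to either is at most
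$$
K|\mathcal K|^3e^{4h|\mathcal K|}h^{-2\#\mathcal K}\le KH(\mathcal K)
$$
in absolute value, after enlarging $K$.

The variance of a cascade's size is at least the expected number of children of its root. Hence (6) gives
$$
\operatorname{Var}F\ge\epsilon\int f_x^2\,d\nu\ge\underline c\,\epsilon n.
$$
Lemma 1, applied with $t$ of order $(\operatorname{Var}F)^{-1/2}$, proves asymptotic normality. It also gives $(\widehat V-\mathbb E\widehat V)/\operatorname{Var}F\to0$ in probability. It remains to bound $r_n=(\mathbb E\widehat V-\operatorname{Var}F)/\operatorname{Var}F$.

Expand $\mathbb EF^2$, and apply Proposition 2(2) and the Mecke formula to the disjoint pairs. This gives
$$
\operatorname{Var}F=\mathbb E\sum_xX_x^2+S_1-S_2,
$$
where
$$
S_1=\mathbb E\sum_{\substack{x\ne y\\A_x\cap A_y\ne\emptyset}}\sigma_x\sigma_yX_xX_y,\qquad S_2=\epsilon^2\iint_{A_x\cap A_y\ne\emptyset}\sigma_x\sigma_yf_xf_y\,\nu(dx)\,\nu(dy).
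$$
Clearly $|S_1|\le\mathbb EQ$. Put $\beta_j^a=\epsilon\int\mathbf 1\{j\in A_x\}|f_x|\,d\nu_a$. Then
$$
|S_2|\le\sum_j(\beta_j^T+\beta_j^C)^2\le2\sum_{j,a}(\beta_j^a)^2=2\,\mathbb E\sum_{\substack{x\ne y\in\eta\\ \text{same tag}}}|A_x\cap A_y|\,|f_xf_y|\le2\,\mathbb EQ,
$$
where the last step is Proposition 2(3). Therefore $0\le\mathbb E\widehat V-\operatorname{Var}F\le6\,\mathbb EQ$.

Two completed cascades that share a user have the same tag. Hence $Q\le\sum_x|x|X_x^2D'_x$, where $D'_x$ counts the other members of $\eta$ that have the tag of $x$ and share a user with it. In the Mecke formula, $D_x$ and $D'_x$ are independent Poisson variables with means at most $\epsilon\Lambda|x|$. Thus
$$
\mathbb EQ\le\epsilon^2\Lambda\int|x|^2f_x^2\,e^{(2h+\epsilon\Lambda/h)|x|}\,d\nu\le K\epsilon^2n,
$$
and $0\le r_n\le K\epsilon/\underline c$. ∎

### Proof of Theorem 4

Fix $a$ and drop it from the notation. We may take $P_j$ to be a set of potential cascades, since uncompleted ones have weight zero.

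Let $\lambda_j$ be the $\nu_a$-measure of the cascades with a share-induced view at $j$. Under global version $a$, user $j$ is reactivated with probability $1-e^{-\lambda_j}$. Proposition 2 gives
$$
\mathbb E[\Gamma_j\mid\eta]=(1-1/\epsilon)^{\#P_j}.
$$
Since $\#P_j$ is $\mathrm{Poisson}(\epsilon\lambda_j)$, this has mean $e^{-\lambda_j}$. That proves unbiasedness.

Let $\lambda_{jj'}\le\Lambda$ be the $\nu_a$-measure of the cascades with share-induced views at both $j$ and $j'$. By the Poisson generating function, the two conditional means have covariance
$$
e^{-\lambda_j-\lambda_{j'}}\bigl(e^{\lambda_{jj'}/\epsilon}-1\bigr)\le\epsilon^{-1}e^{\Lambda/\epsilon}\lambda_{jj'}.
$$
These covariances sum to at most $K_\epsilon n$, because $\sum_{j,j'}\lambda_{jj'}\le\int|x|^2d\nu\le Kn$.

Given $\eta$, the variables $\Gamma_j$ and $\Gamma_{j'}$ depend on different coins unless $j'\in U_{\{j\}}$, which is a symmetric relation. Therefore
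$$
\mathbb E\operatorname{Var}\Bigl(\sum_j\Gamma_j\Bigm|\eta\Bigr)\le\sum_j(\mathbb E\Gamma_j^4)^{1/2}\bigl(\mathbb E|U_{\{j\}}|^2\bigr)^{1/2}.
$$
Lemma 1 gives $\mathbb E|U_{\{j\}}|^2\le K$. Proposition 2 gives
$$
|\Gamma_j|\le(1+1/\epsilon)^{\#P_j}e^{2h|P_j|}h^{-D_{P_j}}.
$$
Given the cascades with tag $a$, the count $D_{P_j}$ is Poisson with mean at most $\epsilon\Lambda|P_j|$. So the conditional mean of $h^{-4D_{P_j}}$ is at most $e^{\theta|P_j|}$. Since $8h\le\theta$, (2) yields $\mathbb E\Gamma_j^4\le\exp\{\epsilon(1+1/\epsilon)^4\Lambda\}$. Combining the two arms proves the variance bound. ∎

### Proof of Theorem 5

All strengths not specified below are zero, and each model is readily checked to lie in $\mathcal M$.

**Part 1.** Form layers $0,\dots,L$ of $M=\lfloor n/(L+1)\rfloor$ users each. There is one content, discovered only in layer 0, with mean $B$ per user. A treated user in layer $\ell<L$ shares with each user of the next layer with strength $\rho/M$. A second model is identical, except that layer $L-1$ does not share. The two GTEs differ by $BM\rho^L/n$.

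The logs can be coupled to agree unless a view reaches layer $L$ in the first model. Let $m_\ell$ be the number of users of $\mathcal E$ in layer $\ell$. Given $\mathcal E$, the expected number of such views is at most
$$
BM\rho^L\prod_{\ell<L}\frac{m_\ell}M\le Bn\Bigl(\frac{\rho|\mathcal E|}{LM}\Bigr)^L,
$$
by the inequality of arithmetic and geometric means.

Take $L=\lceil(1+\delta)\log n/\log(1/(\rho\pi_T))\rceil$ with $\delta>0$. The bound then tends to zero in probability. The two-point bound gives MSE at least $n^{-(1+\delta)\alpha-o(1)}$, and $\delta$ is arbitrary.

**Part 2, upper bound.** Use (4) with $w_x=\mathbf 1\{x\text{ completed}\}$. A cascade with $D_x=0$ is completed, so the bias is at most $n^{-1}\int|f_x|\,\epsilon\Lambda|x|\,d\nu\le K\epsilon$. Lemma 1 with $g=2$ bounds the variance by $K/(\epsilon n)$. Take $\epsilon=n^{-1/3}$.

**Part 2, lower bound for $\epsilon\le n^{-1/3}$.** Use the model in the proof of Theorem 2, with $q^{d,T}$ varying around $\rho/2$ and the other rates zero. At most $2B\tau\epsilon n$ users are enrolled in expectation, so $\mathbb EN^{d,T}\le(1+B)\,2B\tau\epsilon n$. The van Trees inequality gives MSE at least $1/(K(1+\epsilon n))$, which has order at least $n^{-2/3}$.

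**Part 2, lower bound for $n^{-1/3}\le\epsilon\le\kappa$.** We arrange for control cascades to claim a hidden subset of users before their behavior under treatment can be seen. A long chain ensures that untagged cascades do not reveal this subset.

*Construction.* Put
$$
y=\log\frac1{16B\tau\epsilon},\qquad L=1+\Bigl\lceil\frac{\log(16Bn)}y\Bigr\rceil .
$$
Form layers $0,\dots,L+1$ of $M=\lfloor n/(L+2)\rfloor$ users each. Delays are uniform on $[0,1/(4L)]$. Each user $j$ in layer $L$ has two hidden bits $(\xi_j,\zeta_j)$.

- Content 1 is discovered in layer 0 during $[0,1/4]$, with mean $B$ per user. It is shared only under control. The strength is $\rho/M$ from each user of layer $\ell\le L-2$ to each user of the next layer. From each user of layer $L-1$ to user $j$ of layer $L$, it is $\rho\xi_j/M$.
- Content 2 is discovered in layer $L$ during $[3/4,1]$, with mean $B$ per user. It is shared only under treatment, with strength $\rho\zeta_j/M$ from $j$ to each user of layer $L+1$.

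Up to a constant not depending on the bits,
$$
\mathrm{GTE}=\frac{B\rho}n\sum_j\zeta_j-\frac{B\rho^L}n\sum_j\xi_j .
$$

*Stray views are rare.* All views of content 1 occur by time $1/2$. Before then, nobody outside layer 0 is enrolled in treatment. A cascade of content 1 with tag $C$ that survives its root is therefore completed. Call its views *regular*, and call all other views of content 1 *stray*.

Let $N_\ell$ count the regular views in layer $\ell$. For $1\le\ell<L$, at most $N_\ell$ users of layer $\ell$ are ever enrolled, and stray views do not affect their enrollment. Let $D$ be the number of discoveries in layer 0, so that $\mathbb ED=BM$. Given the discoveries, tags and regular cascades, the expected number of stray views in layer $L$ is at most $D\prod_{\ell=1}^{L-1}(N_\ell/M)$.

Also $\mathbb E\sum_{\ell<L}N_\ell\le\epsilon B\tau M$. By Markov's inequality, a stray view reaches layer $L$ with probability at most
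$$
\frac1{16}+BM(16B\tau\epsilon)^{L-1}\le\frac18 .
$$
Such views have no children and enroll nobody. Deleting them changes the law of the log by at most $1/8$ in total variation.

*Reduction of the log.* Let $\mathcal D$ be the log of layers $0,\dots,L-1$, whose law does not involve the bits. Put $\lambda=\rho N_{L-1}/M$. Given $\mathcal D$ and the bits, the users $j$ of layer $L$ receive independent $\mathrm{Poisson}(\lambda\xi_j)$ numbers of regular views.

Set $\Xi_j=*$ if $j$ receives at least one, and $\Xi_j=\zeta_j$ otherwise. If $\Xi_j=*$, then $\xi_j=1$, and $j$ is enrolled in control before content 2 appears, so $\zeta_j$ has no effect. The log without the deleted views is therefore a randomization of $(\mathcal D,(\Xi_j)_j)$ that does not otherwise involve the bits.

*Two priors.* Let $\beta=e^{-\mathbb E\lambda}$ and $\gamma\in(0,1/4]$. Under both priors the pairs $(\xi_j,\zeta_j)$ are i.i.d. Under the first they are uniform. Under the second, the values $(1,1),(1,0),(0,1),(0,0)$ have masses
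$$
\tfrac14+\gamma,\qquad\tfrac14-\gamma,\qquad\tfrac14-\gamma\beta,\qquad\tfrac14+\gamma\beta .
$$
Given $\mathcal D$, the probability that $\Xi_j=*$ is the same under both priors. The other two probabilities are at least $1/4$ under the first prior, and change by $\pm\gamma(e^{-\lambda}-\beta)$ under the second. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence for each $j$ gives a total of at most
$$
8\gamma^2M\operatorname{Var}\lambda\le8\gamma^2\operatorname{Var}(N_{L-1})/M\le K\gamma^2 .
$$
The last step holds because $N_{L-1}$ is a sum of $M$ i.i.d. contributions, one from each user of layer 0, with second moments at most $K$.

Choose the constant $\gamma$ so that Pinsker's inequality bounds the total variation by $1/4$. The laws of the original logs are then within total variation $1/2$.

*Separation.* A user of layer 0 has a first discovery tagged $C$ with probability $\epsilon(1-e^{-B})$. Hence $\epsilon(1-e^{-B})\rho^L\le\mathbb E\lambda\le B$. The prior means of the GTE thus differ by
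$$
B\rho M\gamma(1-\beta)/n\ge\epsilon\rho^L/(KL).
$$
Under either prior, the GTE has standard deviation at most $K/\sqrt n$. The two-point bound, applied to the prior means, and the triangle inequality show that the worst-case root MSE is at least
$$
\frac{\epsilon\rho^L}{KL}-\frac K{\sqrt n}. \tag{8}
$$

Finally, put $c_1=1+\log(1/\rho)$ and choose $\kappa$ so that $y\ge4c_1$. Using $\log L\le L$,
$$
\log\frac L{\epsilon\rho^L}\le y+\frac{c_1\log n}y+K .
$$
The right side is convex in $y$, and $4c_1\le y\le\frac13\log n+K$. Its values at both endpoints are at most $\frac13\log n+O(1)$. So (8) has order at least $n^{-1/3}$ for all large $n$, and the MSE is at least $n^{-2/3}/K$. ∎
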